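# A SHORT PROOF OF CONSISTENCY OF THE LEAST TRIMMED SQUARES

Claude

*Autonomous unpublished manuscript*

Víšek's consistency theorem for the least trimmed squares (see [16]) is given a short proof whose only probabilistic tool is the strong law of large numbers for bounded independent variables. The design is nonrandom, with a regular limiting matrix of second moments and bounded average fourth moments. The disturbances are i.i.d. with a symmetric density, strictly decreasing on the positive half-line, and the trimmed fraction has a limit in $(0,1)$. Under these conditions, which are weaker than the original ones, the estimator over any compact set containing the true coefficients converges to them almost surely. A separate counting argument removes the compact set.

*Keywords:* robust regression, least trimmed squares, strong consistency, fixed design, capped squares

*AMS Subject Classification:* 62J05, 62F35, 62F12

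## INTRODUCTION AND NOTATIONS

*The least trimmed squares* go back to Rousseeuw [14]. Their consistency in linear regression with nonrandom explanatory variables is Theorem 1 of Víšek [16], whose proof takes up most of a 36-page article. The difficulty is that the level at which the residuals are trimmed moves with the parameter $\beta$. In [16] this level is approximated, uniformly in $\beta$, by a quantile depending on $\beta$. That quantile is then studied through the Skorohod embedding and Taylor expansions of the density.

Several later treatments concern random explanatory variables. Čížek [4, 5] covers nonlinear models and dependent data. Zuo [18] gives a more concise argument, based on a generalized Glivenko–Cantelli theorem for a class of functions that involves the moving quantile, and on conditions ensuring a unique population minimizer. You and Liu [17] consider criteria that average the losses between two quantile levels, and derive consistency from uniform convergence on a compact set.

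We shall not study the moving level, nor the limit of the trimmed criterion. Up to an additive constant, the trimmed sum is bounded from below by the sum of all squared residuals *capped at one fixed level*. For a suitable level this bound is asymptotically exact at the true parameter. A lower bound everywhere and exactness at the true parameter are all that consistency requires.

We turn to the notation. The model is

$$Y_i=x_i^{\mathrm T}\beta^0+e_i,\qquad i=1,2,\dots,n, \tag{1}$$

with $x_i,\beta^0\in R^p$. The Euclidean norm is $\|\cdot\|$ and $I\{\cdot\}$ is an indicator. The residuals are

$$r_i(\beta)=Y_i-x_i^{\mathrm T}\beta=e_i-x_i^{\mathrm T}(\beta-\beta^0).$$

Their ordered squares are $r^2_{(1)}(\beta)\le\dots\le r^2_{(n)}(\beta)$, and $e^2_{(i)}$ stands for $r^2_{(i)}(\beta^0)$. Throughout, we fix $\alpha\in(0,1)$ and integers $h=h_n\in\{1,\dots,n\}$ with $h_n/n\to1-\alpha$. Put

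$$S_n(\beta)=\frac1n\sum_{i=1}^{h}r^2_{(i)}(\beta),\qquad Q_n=\frac1n\sum_{i=1}^n x_ix_i^{\mathrm T}.$$

**Definition 1.** Let $\mathcal K\subset R^p$ be compact, with $\beta^0\in\mathcal K$. By $\hat\beta^{(\mathrm{LTS},n,h)}$ we mean any minimizer of $S_n$ over $\mathcal K$, and by $\tilde\beta^{(\mathrm{LTS},n,h)}$ any minimizer of $S_n$ over $R^p$.

Both minima are attained, because $nS_n$ is the minimum of finitely many least squares criteria, one for each subsample of size $h$. Uniqueness is not needed.

**Assumptions $\mathcal D$**

The vectors $x_i$ are nonrandom. For a regular matrix $Q$ and a constant $C<\infty$,

$$Q_n\to Q\qquad\text{and}\qquad\frac1n\sum_{i=1}^n\|x_i\|^4\le C\quad\text{for all } n. \tag{2}$$

The disturbances $e_i$ are i.i.d. Their distribution function $F$ has an even density $f$ which is strictly decreasing on $(0,\infty)$.

**Remark 1.** Theorem 1 of [16] states that $\hat\beta^{(\mathrm{LTS},n,h)}\to\beta^0$ in probability. It supposes that $\alpha\in(0,\frac12)$, that $h_n$ is the integer part of $(1-\alpha)n$, that $\beta^0$ is interior to $\mathcal K$, and that Assumptions $\mathcal A$ or $\mathcal B$ of that paper hold, together with its Assumptions $\mathcal C$.

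Assumptions $\mathcal A$ contain $\mathcal D$. Assumptions $\mathcal B$ contain $\mathcal D$ with the second part of (2) strengthened to boundedness of the $x_i$. Hence Theorem 1 below includes the theorem of [16] in both cases. We need no moments of $e_1$ and no boundedness or smoothness of $f$. Nor do we need $\mathcal C$, which asks the empirical distributions of $x_i^{\mathrm T}(\beta-\beta^0)$ to converge uniformly at the rate $n^{-1/2}$.

**Remark 2.** By *the strong law* we mean the following classical fact (see Breiman [3]). If $\xi_1,\xi_2,\dots$ are independent and bounded in absolute value by a common constant, then $\frac1n\sum_{i=1}^n(\xi_i-\mathsf E\xi_i)\to0$ a.s.

## CONSISTENCY OF LEAST TRIMMED SQUARES

Under $\mathcal D$ the density is positive on $(0,\infty)$, being nonnegative and strictly decreasing there. So $G(z)=P(e_1^2\le z)$ is continuous and strictly increasing on $[0,\infty)$, and there is exactly one $u>0$ with $G(u^2)=1-\alpha$. Define the capped square and its criterion by

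$$\rho(z)=\min\{z^2,u^2\},\qquad M_n(\beta)=\frac1n\sum_{i=1}^n\rho(r_i(\beta)).$$

The function $\rho$ takes values in $[0,u^2]$ and is Lipschitz with constant $2u$. The first lemma passes from $S_n$ to $M_n$. It is the only step that involves order statistics.

**Lemma 1.** Let Assumptions $\mathcal D$ hold and put $\eta_n=|e^2_{(h)}-u^2|$. Then for all $\beta\in R^p$

$$M_n(\beta)-M_n(\beta^0)\le S_n(\beta)-S_n(\beta^0)+\eta_n, \tag{3}$$

and $\eta_n\to0$ a.s.

*Proof.* Use $\rho(z)\le z^2$ for the $h$ smallest squared residuals and $\rho(z)\le u^2$ for the others. This gives

$$nM_n(\beta)\le nS_n(\beta)+(n-h)u^2. \tag{4}$$

For $i\le h$ we have $e^2_{(i)}\le u^2+\eta_n$, so $\min\{e^2_{(i)},u^2\}\ge e^2_{(i)}-\eta_n$. For $i>h$ we have $e^2_{(i)}\ge u^2-\eta_n$, so $\min\{e^2_{(i)},u^2\}\ge u^2-\eta_n$. Summing over $i$,

$$nM_n(\beta^0)\ge nS_n(\beta^0)+(n-h)u^2-n\eta_n. \tag{5}$$

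Subtracting (5) from (4) yields (3).

Let $\varepsilon>0$. By the strong law, the proportions of indices $i\le n$ with $e_i^2\le u^2-\varepsilon$ and with $e_i^2\le u^2+\varepsilon$ tend a.s. to $G(u^2-\varepsilon)<1-\alpha$ and to $G(u^2+\varepsilon)>1-\alpha$, respectively. Since $h_n/n\to1-\alpha$, almost surely $u^2-\varepsilon<e^2_{(h)}\le u^2+\varepsilon$ for all large $n$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ finishes the proof. □

**Remark 3.** Inequality (4) is one half of the known identity

$$\sum_{i=1}^h a_{(i)}=\max_{c\in R}\Big\{\sum_{i=1}^n\min\{a_i,c\}-(n-h)c\Big\}.$$

Equivalent forms are in Ogryczak and Tamir [12] and Rockafellar and Uryasev [13]. The loss $\rho$ appears in Huber [10], and its connection with penalized trimming is used in computation, see Meng, Gómez and Mazumder [11]. Comparison with a bounded loss at a fixed scale is also familiar from the theory of S-estimators, for which see Davies [7]. Our step is to freeze $c$ at $u^2$, the limit of its optimal value at $\beta^0$.

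Next we treat the random part of the capped criterion,

$$D_n(\beta)=M_n(\beta)-\mathsf EM_n(\beta).$$

As $\rho$ is bounded and Lipschitz, the usual covering argument (compare Andrews [2]) takes a few lines.

**Lemma 2.** Let Assumptions $\mathcal D$ hold and let $\mathcal K$ be compact. Then $\sup_{\beta\in\mathcal K}|D_n(\beta)|\to0$ a.s.

*Proof.* For each fixed $\beta$ the strong law gives $D_n(\beta)\to0$ a.s. By (2) and Hölder's inequality, $\frac1n\sum_{i=1}^n\|x_i\|\le C^{1/4}$. Hence both $M_n$ and $\mathsf EM_n$ are Lipschitz with constant $2uC^{1/4}$. For a positive integer $k$, cover $\mathcal K$ by finitely many balls of radius $1/k$. Convergence at their centres gives

$$\limsup_{n\to\infty}\,\sup_{\beta\in\mathcal K}|D_n(\beta)|\le\frac{4uC^{1/4}}{k}\qquad\text{a.s.}$$

Now let $k\to\infty$. □

It remains to treat the nonrandom part. Put $g(t)=\mathsf E\rho(e_1-t)-\mathsf E\rho(e_1)$ and

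$$J_n(\beta)=\mathsf EM_n(\beta)-\mathsf EM_n(\beta^0)=\frac1n\sum_{i=1}^n g\big(x_i^{\mathrm T}(\beta-\beta^0)\big). \tag{6}$$

The next assertion is a strict one-dimensional form of Anderson's inequality [1]. Statements of this kind are standard in proofs of Fisher consistency, see e.g. Fasano et al. [8].

**Assertion 1.** Under Assumptions $\mathcal D$ the function $g$ is even and strictly increasing on $[0,\infty)$. In particular, $g(t)>g(0)=0$ for $t\ne0$.

*Proof.* Evenness follows from that of $\rho$ and $f$. Since $\rho(z)=\int_0^u2s\,I\{|z|>s\}\,\mathrm ds$, we have

$$\mathsf E\rho(e_1-t)=\int_0^u2s\,\big[1-F(t+s)+F(t-s)\big]\,\mathrm ds .$$

Hence for $0\le t_1<t_2$

$$g(t_2)-g(t_1)=\int_0^u2s\int_{t_1}^{t_2}\big[f(|t-s|)-f(t+s)\big]\,\mathrm dt\,\mathrm ds>0,$$

because $0<|t-s|<t+s$ almost everywhere in the domain of integration. □

**Lemma 3.** Let Assumptions $\mathcal D$ hold. If a sequence $\beta_n\in R^p$ satisfies $J_n(\beta_n)\to0$, then $\beta_n\to\beta^0$.

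*Proof.* We compare second and fourth moments, in the manner of the Paley–Zygmund inequality. For all $a\in(0,1)$ and $t\in R$,

$$t^2\le a^2+a^2t^4+\frac{g(t)}{a^2g(a)}. \tag{7}$$

Indeed, all three terms on the right are nonnegative. The first is at least $t^2$ when $|t|\le a$, and the second when $|t|\ge1/a$. When $a<|t|<1/a$, the third is at least $1/a^2>t^2$ by Assertion 1.

Put $b_n=(\beta_n-\beta^0)/\max\{1,\|\beta_n-\beta^0\|\}$. Then $\|b_n\|\le1$, and $g(x_i^{\mathrm T}b_n)\le g(x_i^{\mathrm T}(\beta_n-\beta^0))$ by Assertion 1. Averaging (7) over $t=x_i^{\mathrm T}b_n$, $i=1,\dots,n$, and using (2), we obtain

$$b_n^{\mathrm T}Q_nb_n\le a^2(1+C)+\frac{J_n(\beta_n)}{a^2g(a)} .$$

Letting $n\to\infty$ and then $a\to0$ shows that $b_n^{\mathrm T}Q_nb_n\to0$. The matrix $Q$ is a regular limit of positive semidefinite matrices, so the smallest eigenvalue of $Q_n$ has a positive limit. Therefore $\min\{1,\|\beta_n-\beta^0\|\}=\|b_n\|\to0$. □

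**Theorem 1.** Let $\alpha\in(0,1)$ and $h_n/n\to1-\alpha$, let Assumptions $\mathcal D$ hold, and let $\mathcal K\subset R^p$ be compact with $\beta^0\in\mathcal K$. Then with probability one, for every choice of the minimizers,

$$\hat\beta^{(\mathrm{LTS},n,h)}\to\beta^0\qquad\text{as } n\to\infty .$$

In particular, every measurable choice converges to $\beta^0$ in probability.

*Proof.* Write $\hat\beta_n=\hat\beta^{(\mathrm{LTS},n,h)}$. Since $\beta^0\in\mathcal K$, we have $S_n(\hat\beta_n)\le S_n(\beta^0)$. Evaluate the nonrandom function $J_n$ at $\hat\beta_n$ and use (6) and (3):

$$0\le J_n(\hat\beta_n)=M_n(\hat\beta_n)-M_n(\beta^0)-D_n(\hat\beta_n)+D_n(\beta^0)\le\eta_n+2\sup_{\beta\in\mathcal K}|D_n(\beta)|. \tag{8}$$

The right-hand side does not depend on the choice of $\hat\beta_n$. By Lemmas 1 and 2 it tends to zero on an event of probability one. At each point of this event Lemma 3 gives $\hat\beta_n\to\beta^0$. □

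By Remark 1, this completes the proof of the theorem of [16].

**Remark 4.** The same proof applies to any $\hat\beta_n\in\mathcal K$ with $S_n(\hat\beta_n)\le S_n(\beta^0)+o(1)$ a.s., since the term $o(1)$ is simply added to the right-hand side of (8). Thus, under the assumptions of Theorem 1, an algorithm whose error in the value of $S_n$ tends to zero a.s. also gives a strongly consistent estimator.

Compactness of $\mathcal K$ entered the argument only through Lemma 2. The Appendix, which Theorem 1 does not use, extends that lemma to all of $R^p$. So the unrestricted estimator needs no additional assumption.

**Theorem 2.** Let $\alpha\in(0,1)$ and $h_n/n\to1-\alpha$, and let Assumptions $\mathcal D$ hold. Then with probability one, for every choice of the minimizers, $\tilde\beta^{(\mathrm{LTS},n,h)}\to\beta^0$.

*Proof.* Inequality (8) holds for $\tilde\beta^{(\mathrm{LTS},n,h)}$ with $R^p$ in place of $\mathcal K$. Its right-hand side tends to zero a.s. by Lemma 1 and Lemma A.2, and Lemma 3 applies as before. □

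## APPENDIX

The first lemma is a crude form of the classical count of regions cut out by hyperplanes (see Cover [6]). The second combines it with a union bound, following the idea of Vapnik and Chervonenkis [15].

**Lemma A.1.** Let $\ell_1,\dots,\ell_m$ be affine functions on $R^p$. As $b$ runs through $R^p$, the vector $(I\{\ell_j(b)\ge0\})_{j\le m}$ takes at most $(m+1)^p$ values.

*Proof.* Let $L(m,p)$ be the largest possible number of values, so that $L(0,p)=L(m,0)=1$. For $m,p\ge1$, the first $m-1$ indicators partition $R^p$ into at most $L(m-1,p)$ convex cells. If $\ell_m$ is constant, the last indicator splits no cell. Otherwise every cell that it splits meets the hyperplane $\{\ell_m=0\}$, and at most $L(m-1,p-1)$ cells do so. By induction, $L(m,p)\le m^p+m^{p-1}\le(m+1)^p$. □

We also use Hoeffding's inequality [9]: if $\xi_1,\dots,\xi_n$ are independent with values in $[0,c]$ and $\varepsilon>0$, then

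$$P\Big(\Big|\frac1n\sum_{i=1}^n(\xi_i-\mathsf E\xi_i)\Big|\ge\varepsilon\Big)\le2\exp(-2n\varepsilon^2/c^2).$$

**Lemma A.2.** Let the $x_i$ be arbitrary nonrandom vectors, let the $e_i$ be i.i.d., and let $u>0$. Then $\sup_{\beta\in R^p}|D_n(\beta)|\to0$ a.s.

*Proof.* Fix an integer $k>u$. Let $T$ be the set of the $m=2k^2+1$ multiples of $1/k$ in $[-k,k]$. Let $\pi(t)$ be the largest point of $T$ not exceeding $t$, with $\pi(t)=-k$ for $t<-k$.

If $|t|\le k$, then $|t-\pi(t)|\le1/k$. If $|t|>k$ and $|z|\le k-u$, then $\rho(z-t)=\rho(z-\pi(t))=u^2$. So for all $z$ and $t$

$$|\rho(z-t)-\rho(z-\pi(t))|\le w(z),\qquad\text{where}\quad w(z)=\frac{2u}{k}+u^2I\{|z|>k-u\}. \tag{9}$$

Let $V_n$ be the nonrandom set of vectors $(\pi(x_i^{\mathrm T}b))_{i\le n}$, $b\in R^p$. Such a vector is determined by the $nm$ indicators $I\{x_i^{\mathrm T}b\ge\tau\}$, $i\le n$, $\tau\in T$. By Lemma A.1, $V_n$ has at most $(nm+1)^p$ elements. Put

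$$Z_n=\max_{v\in V_n}\Big|\frac1n\sum_{i=1}^n\big[\rho(e_i-v_i)-\mathsf E\rho(e_i-v_i)\big]\Big| .$$

Hoeffding's inequality gives $P(Z_n\ge\varepsilon)\le2(nm+1)^p\exp(-2n\varepsilon^2/u^4)$. This is summable in $n$ for every $\varepsilon>0$, so $Z_n\to0$ a.s. by the Borel–Cantelli lemma. By (9),

$$\sup_{\beta\in R^p}|D_n(\beta)|\le Z_n+\frac1n\sum_{i=1}^n w(e_i)+\mathsf Ew(e_1).$$

By the strong law, the right-hand side tends a.s. to $4u/k+2u^2P(|e_1|>k-u)$. Letting $k\to\infty$ completes the proof. □
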